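\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fn}{\widehat F_n}
\newcommand{\xn}{\widehat\xi_n}
\newcommand{\Pb}{\overline\Phi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{\Large\sc Bahadur representation of sample quantiles for functionals of arbitrarily correlated Gaussian variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\small\begin{minipage}{12cm}
A Bahadur representation is proved for measurable functions of Gaussian variables whose mean squared correlation tends to zero, with no stationarity and no rate of decay. Except for medians with an odd score, the remainder is negligible with respect to the standard deviation of the linear term, and its worst-case order is determined. Necessary and sufficient conditions are given for the representation to hold for all ergodic, or all mixing, stationary Gaussian sequences.
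\end{minipage}}
\end{center}

\section{Introduction}

Let $F$ be a distribution function, $Q(u)=\inf\{x:F(x)\ge u\}$ its quantile function, and $\xi=Q(p)$ for a fixed $p\in(0,1)$. Given $n$ observations with common distribution $F$, write $\Fn$ for their empirical distribution function and $\xn$ for its quantile of order $p$. With $f=F'(\xi)>0$, a Bahadur representation is a bound on the term $R_n$ in
\begin{equation}\label{rep}
\xn-\xi=\frac{p-\Fn(\xi)}{f}+R_n .
\end{equation}

For independent observations and smooth $F$, Bahadur (1966) and Kiefer (1967) showed that $R_n$ has order $n^{-3/4}$, up to logarithmic factors in the almost sure statements. Dependent versions are due, among others, to Sen (1972), Yoshihara (1995) and Wu (2005). For functions of stationary Gaussian sequences with regularly varying correlations, almost sure results are in Cs\"org\H{o}, Szyszkowicz and Wang (2006) and Coeurjolly (2008). Representations in probability can also be deduced from limit theorems for the empirical process. These are available under long memory (Dehling and Taqqu, 1989), under short memory (Cs\"org\H{o} and Mielniczuk, 1996), and for Gaussian arrays whose correlations matter only to first order (Delattre and Roquain, 2016).

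A second line of work looks for the weakest hypotheses. For independent data, differentiability at $\xi$ gives $R_n=o_\PP(n^{-1/2})$ (Ghosh, 1971) and is necessary (Lahiri, 1992). Sharipov and Wendler (2012) extended Ghosh's theorem to sequences with summable strong mixing coefficients. The work closest to ours is Coeurjolly (2007). It treats observations $g(Y_i)$, where $Y$ is stationary Gaussian with $|\rho(k)|\sim k^{-\alpha}$ and $g$ is a $\mathcal C^1$-diffeomorphism near each of the finitely many solutions of $g=\xi$. The result is $R_n=o_\PP(r_n(\alpha,\overline\tau))$, where
\[
r_n(\alpha,k)=n^{-1/2},\quad n^{-1/2}(\log n)^{1/2},\quad n^{-\alpha k/2}
\qquad\text{for }\alpha k>1,\ \alpha k=1,\ \alpha k<1,
\]
and $\overline\tau$ is the least Hermite rank of $\one_{\{g\le u\}}-F(u)$ for $u$ near $\xi$. This scale can be much larger than the linear term in \eqref{rep}.

We remove the regularity of $g$, the stationarity and the decay rate, and we compare $R_n$ with the linear term itself. The underlying observation is that, unless $\one_{\{g\le\xi\}}-p$ is odd, the variance of the linear term already controls all the correlations that matter. Section~\ref{sec-result} states the representation, its optimal rate, and the exact conditions under which it survives in the odd case. Section~\ref{sec-proofs} contains the proofs.

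\section{Main results}\label{sec-result}

For each $n$, let $(Y_1,\dots,Y_n)$ be a centered Gaussian vector with unit variances. Its correlation matrix $(\rho_{ij})$ may depend on $n$ and may be singular. Put $\mu_k=n^{-2}\sum_{i,j}\rho_{ij}^k$. Our only condition on the dependence is
\begin{equation}\label{weak}
\mu_2\to0\qquad(n\to\infty).
\end{equation}
This is the condition for consistency of the empirical distribution of the $Y_i$ (Azriel and Schwartzman, 2015; Delattre and Roquain, 2016). For a stationary sequence, $\rho_{ij}=\rho(i-j)$, it classically means that the spectral measure has no atom, or equivalently that the sequence is ergodic. Such a sequence is called mixing if $\rho(k)\to0$.

Let $Z$ be a standard Gaussian variable, with law $\gamma$ and tail $\Pb(b)=\PP(Z>b)$. The Hermite polynomials satisfy $\E H_k(Y_i)H_l(Y_j)=k!\,\rho_{ij}^k\one_{\{k=l\}}$. In particular $k!\,\mu_k=\E(n^{-1}\sum_iH_k(Y_i))^2\ge0$.

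The observations are $g(Y_1),\dots,g(Y_n)$, where $g$ is any Borel function, and $F$ is the distribution function of $g(Z)$. We suppose throughout that $F(\xi)=p$, which is automatic under the following assumption.

\medskip\noindent\textbf{Assumption D:} $F$ is differentiable at the point $\xi$, with $F'(\xi)=f\in(0,\infty)$.

\medskip\noindent Define the score $h=\one_{\{g\le\xi\}}-p$, its coefficients $c_k=\E h(Z)H_k(Z)$, its Hermite rank $\tau=\min\{k:c_k\ne0\}$, and
\[
\sigma_n^2=\Var\Fn(\xi)=\sum_{k\ge1}\frac{c_k^2}{k!}\,\mu_k,\qquad
r_n^2=\frac1{n^2}\sum_{i,j}|\rho_{ij}|^\tau .
\]
Then $\sigma_n\le r_n\le\mu_2^{1/4}$. We call $h$ odd if $h(-y)=-h(y)$ almost everywhere, which forces $p=1/2$. If $h$ is not odd, let $m\ge2$ be the least even integer with $c_m\neq0$. In that case
\begin{equation}\label{key}
1/n\le\mu_m\le m!\,c_m^{-2}\,\sigma_n^2 .
\end{equation}

\begin{theorem}\label{main}
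Suppose that Assumption D and \eqref{weak} hold.

$(i)$ One has $R_n=o_\PP(r_n)$.

$(ii)$ If $h$ is not odd, in particular if $p\ne1/2$, then
\begin{equation}\label{B}
\xn-\xi=\frac{p-\Fn(\xi)}{f}+o_\PP(\sigma_n).
\end{equation}
In this case $\E(\Fn(\xi)-p)^4\le C\sigma_n^4$, where $C$ depends only on $h$, so that $\sigma_n$ is the true order of the linear term.
\end{theorem}

\begin{remark}
If $|\rho(k)|\sim k^{-\alpha}$, then $r_n\asymp r_n(\alpha,\tau)$. Since $\tau\ge\overline\tau$, part $(i)$ contains Theorem~1 of Coeurjolly (2007). It is strictly stronger even for smooth $g$. For $g(y)=(y^2-1)(2+\tanh y)$ and $p=\gamma([-1,1])$, one has $\tau=2$ and $\overline\tau=1$. If $\alpha<1/2$, the linear term has order $n^{-\alpha}$. It is smaller than the scale $n^{-\alpha/2}$ of that theorem, and also than the almost sure bound $n^{-\alpha}\log n$ of Coeurjolly (2008).
\end{remark}

\begin{remark}
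If $h$ is not odd, \eqref{key} and $\mu_2\le\mu_m^{2/m}$ show that \eqref{weak} is equivalent to $\sigma_n\to0$. Thus \eqref{B} holds whenever its linear term tends to zero in probability.
\end{remark}

A little more smoothness of $F$ gives a rate which depends on the correlations only through $\sigma_n$. For $h$ not odd, put $L(s)=\log(e/s)$ and
\[
\psi(s)=\begin{cases}
s^{3/2}&\text{if }c_1\ne0,\ c_2\ne0,\\
s^{1+2/m}L(s)&\text{if }c_1\ne0,\ c_2=0,\\
s^{1+1/m}L(s)^{1/2}&\text{if }c_1=0.
\end{cases}
\]

\begin{theorem}\label{rate}
Suppose that $h$ is not odd.

$(i)$ If \eqref{weak} holds and $F(\xi+x)=p+fx+O(|x|^{3/2})$ as $x\to0$, with $f>0$, then
\[
R_n=O_\PP(\psi(\sigma_n)).
\]

$(ii)$ The rate is optimal for every such $h$. There are a function $g$ with score $h$ and $g(Z)$ uniform on $(0,1)$, Gaussian vectors satisfying \eqref{weak}, and $c>0$, such that $\PP(|R_n|\ge c\,\psi(\sigma_n))\ge c$ for infinitely many $n$.
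\end{theorem}

For $g(y)=y$ and $p\ne1/2$ one has $c_1c_2\ne0$. Kiefer's order $n^{-3/4}$, read as $\sigma_n^{3/2}$, is then an upper bound for all correlation matrices satisfying \eqref{weak}. Part $(ii)$ concerns the worst case, and a particular model may have a smaller remainder.

The exclusion of odd scores from \eqref{B} is unavoidable. The exact statement involves a tightness condition, which holds for instance if $\{|g-\xi|\le x\}$ is bounded for some $x>0$.

\medskip\noindent\textbf{Assumption T:} $\displaystyle\lim_{b\to\infty}\limsup_{x\downarrow0}\ x^{-1}\,\PP\big(|g(Z)-\xi|\le x,\ |Z|>b\big)=0$.

\begin{theorem}\label{iff}
Fix $g$ and $p$ with $F(\xi)=p$, and a number $f\in(0,\infty)$. The representation \eqref{B} holds

$(i)$ for all ergodic stationary Gaussian sequences if and only if D holds and $h$ is not odd;

$(ii)$ for all mixing stationary Gaussian sequences if and only if D holds and, in case $h$ is odd, T holds as well;

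$(iii)$ for all stationary Gaussian sequences with $\rho(k)=o(1/\log k)$ if and only if D holds.

\noindent Statement $(iii)$ is false with $O(1/\log k)$ in place of $o(1/\log k)$.
\end{theorem}

The condition in $(iii)$ is the one introduced by Berman (1964) for Gaussian maxima.

\begin{corollary}
Suppose that Assumption D holds.

$(i)$ If $h$ is not odd and \eqref{weak} holds, then $(\xn-\xi)/\sigma_n$ is tight, and each of its limit laws has mean $0$ and variance $f^{-2}$.

$(ii)$ If $Y$ is stationary and $\sum_k|\rho(k)|^\tau<\infty$, then
\[
\sqrt n(\xn-\xi)\xrightarrow{d}\mathcal N\Big(0,\ \frac1{f^2}\sum_{i\in\ZZ}\sum_{k\ge\tau}\frac{c_k^2}{k!}\rho(i)^k\Big).
\]

$(iii)$ If $Y$ is stationary and $\rho(k)=k^{-\alpha}\ell(k)$, with $\ell$ slowly varying and $0<\alpha\tau<1$, then $(\xn-\xi)/r_n\xrightarrow{d}-c_\tau\mathcal Z_\tau/(f\sqrt{\tau!})$. Here $\mathcal Z_\tau$ is the Hermite variable of order $\tau$, index $1-\alpha\tau/2$ and variance one.
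\end{corollary}

Part $(i)$ follows from Theorem~\ref{main}$(ii)$ by uniform integrability. In $(ii)$ and $(iii)$, the stated limits hold for the linear term by the theorems of Breuer and Major (1983), and of Dobrushin and Major (1979) and Taqqu (1979). Theorem~\ref{main}$(i)$ transfers them to $\xn$.

\section{Proofs}\label{sec-proofs}

\subsection{Auxiliary lemmas}

Let $T_\theta u(x)=\E u(\theta x+\sqrt{1-\theta^2}Z)$, so that $T_\theta H_k=\theta^kH_k$. For $|\theta|<1$, its kernel with respect to $\gamma$ is given by Mehler's formula
\begin{equation}\label{mehler}
K_\theta(y,z)=\frac1{\sqrt{1-\theta^2}}\exp\frac{2\theta yz-\theta^2(y^2+z^2)}{2(1-\theta^2)}=\sum_{k\ge0}\frac{\theta^k}{k!}H_k(y)H_k(z).
\end{equation}
Nelson's hypercontractivity theorem states that $\|T_\theta u\|_q\le\|u\|_s$ if $1<s\le q$ and $\theta^2\le(s-1)/(q-1)$. It implies that a polynomial $P$ of degree at most $k$ in jointly Gaussian variables satisfies $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$; see Janson (1997, Chapter~5). Let $\gamma(A)\le\delta\le1$ and $c_k(A)=\int_AH_k\,d\gamma$. These two facts and H\"older's inequality give
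\begin{align}
\PP(Y_i\in A,\,Y_j\in A)&\le\delta^{2/(1+b)}\le\delta^2e^{2bL(\delta)}\qquad\text{if }|\rho_{ij}|\le b\le1,\label{pair}\\
|c_k(A)|&\le e\sqrt{k!}\ \delta\,L(\delta)^{k/2}.\label{coef}
\end{align}
For \eqref{pair} take $s=1+b$ and $q=1+1/b$. For \eqref{coef} take $q=1+L(\delta)$.

For $I\subset\{1,\dots,n\}$ write $S_I(u)=n^{-1}\sum_{i\in I}u(Y_i)$ and $S_I(A)=S_I(\one_A)$. The subscript is omitted when $I=\{1,\dots,n\}$.

We reduce to uniform variables by setting
\[
U(y)=\PP(g(Z)<g(y))+\PP(g(Z)=g(y),\,Z\le y).
\]
If $x$ is an atom of $F$, then $U(Z)$ is uniform on $(F(x-),F(x))$ given $g(Z)=x$. Off the atoms, $U(Z)=F(g(Z))$. Hence $U(Z)$ is uniform on $(0,1)$ and $g(Z)=Q(U(Z))$ almost surely. Let $G$ be the empirical distribution function of the $U(Y_i)$, and let $p+V$ be its quantile of order $p$. Almost surely,
\[
\xn=Q(p+V),\qquad W:=p-\Fn(\xi)=p-G(p),
\]
and therefore
\begin{equation}\label{split}
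R_n=\frac{V-W}f+\Big(Q(p+V)-\xi-\frac Vf\Big).
\end{equation}
Assumption D gives $Q(p+t)=\xi+t/f+o(t)$.

For $|t|\le\min(p,1-p)$, let $B(t)=\{p<U\le p+t\}$ if $t\ge0$ and $B(t)=\{p+t<U\le p\}$ if $t<0$. Then $\gamma(B(t))=|t|$ and
\begin{equation}\label{G}
G(p+t)=p-W+\sgn(t)\,S(B(t)).
\end{equation}
For $0<\delta\le\min(p,1-p)$, put $\omega(\delta)=\sup_{|t|\le\delta}\big|S(B(t))-|t|\big|$. The first lemma is the inversion argument of Bahadur (1966) and Ghosh (1971).

\begin{lemma}\label{inv}
$(a)$ If $|W|+\omega(\delta)<\delta$, then $|V-W|\le\omega(\delta)$.

$(b)$ Suppose that D holds, that $0<s_n\to0$ and that $\sigma_n\le s_n$. If $S(B(ts_n))/s_n\to|t|$ in probability for each $t\ne0$, then $R_n=o_\PP(s_n)$.
\end{lemma}

\begin{proof}
By \eqref{G}, $G(p+t)\ge p$ for $t=W+\omega(\delta)$, and $G(p+t)<p$ for $-\delta\le t<W-\omega(\delta)$. This proves $(a)$. In $(b)$, monotonicity on each side of $0$ makes the convergence uniform for bounded $t$. Thus $\omega(Ks_n)=o_\PP(s_n)$ for every $K$. Since $\PP(|W|\ge Ks_n/2)\le4/K^2$, part $(a)$ gives $V-W=o_\PP(s_n)$. Then $V=O_\PP(s_n)$, and \eqref{split} concludes.
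\end{proof}

\begin{lemma}\label{lln}
Let $0<\delta_n=\gamma(A_n)\to0$. Suppose that for each $\eps\in(0,1)$ the proportion of pairs $(i,j)$ with $|\rho_{ij}|>\eps/L(\delta_n)$ is $o(\delta_n)$. Then $S(A_n)/\delta_n\to1$ in $L^2$.
\end{lemma}

\begin{proof}
The mean is $1$. Bound $\PP(Y_i\in A_n,Y_j\in A_n)$ by $\delta_n$ for these pairs, and by \eqref{pair} for the others. The second moment is then at most $o(1)+e^{2\eps}$.
\end{proof}

In the next two lemmas $m\ge2$ is any even integer, and $C$ depends only on $m$. Put $M=5m$ and
\[
P_A=\sum_{k=0}^{M-1}\frac{c_k(A)}{k!}H_k,\qquad u_A=\one_A-P_A,\qquad d_i=\frac1n\sum_{j=1}^n\rho_{ij}^m .
\]
The following bound is in the spirit of Taqqu (1977) and Bardet and Surgailis (2013). To allow singular matrices, it is proved with projections on linear spans in place of pairwise correlations.

\begin{lemma}\label{four}
If $\gamma(A)=\delta>0$ and $d_i\le D$ for all $i\in I$, then
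\[
\E S_I(u_A)^4\le C(\delta^2\mu_m^2+\delta\mu_mD^2).
\]
The choice $D=\mu_m^{1/2}$ is always admissible.
\end{lemma}

\begin{proof}
\emph{Step 1: projections.} The variables $v_i=H_m(Y_i)/\sqrt{m!}$ satisfy $\E v_iv_j=\rho_{ij}^m$. By Cauchy--Schwarz, $d_i=\E(v_i\,n^{-1}\sum_jv_j)\le\mu_m^{1/2}$. The Gram matrix of $(n^{-1/2}v_i)_{i\in I}$ has nonnegative entries and row sums at most $D$, so its operator norm is at most $D$. Let $X$ have unit variance and belong to the span of the $Y_i$. Taking scalar products with $H_m(X)/\sqrt{m!}$ gives $n^{-1}\sum_{i\in I}(\E Y_iX)^{2m}\le D$. If $\Pi$ is the orthogonal projection on a subspace of that span of dimension at most $3$, expansion in an orthonormal basis yields
\begin{equation}\label{proj}
\frac1n\sum_{i\in I}\|\Pi Y_i\|_2^{2m}\le3^mD .
\end{equation}

\emph{Step 2: geometry of four variables.} Let $X_1,\dots,X_4$ be four of the $Y_i$, repetitions allowed. Let $\Pi_{12}$ and $\Pi_{123}$ project on the span of the first two and of the first three. Order the variables so that $a=|\E X_1X_2|$ is the largest of the six absolute correlations, and so that $b=\|\Pi_{12}X_3\|_2\ge\|\Pi_{12}X_4\|_2$. Put $a'=|\E X_3X_4|$ and $\theta=\|\Pi_{123}X_4\|_2$. Then
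\begin{equation}\label{geom}
\theta\le4a,\qquad\theta\le2\max(b,a').
\end{equation}
The first inequality is trivial if $a>1/4$. Otherwise the Gram matrix of $X_1,X_2,X_3$ has eigenvalues at least $1/2$, so $\theta^2\le6a^2$. The second is trivial if $b>1/2$. Otherwise
\[
\theta^2=\|\Pi_{12}X_4\|_2^2+\frac{\big(\E X_4(X_3-\Pi_{12}X_3)\big)^2}{1-b^2}\le b^2+\tfrac43(a'+b^2)^2\le4\max(b,a')^2 .
\]

\emph{Step 3: the mixed moment.} Write $u_l=u_A(X_l)$ and $\beta=\delta^{2/(1+b)}\in[\delta^2,\delta]$. We claim that
\begin{equation}\label{mixed}
|\E u_1u_2u_3u_4|\le C\theta^M\beta .
\end{equation}
By \eqref{pair}, $\PP(X_k\in A,X_l\in A)\le\beta$ for $k\in\{1,2\}$ and $l\in\{3,4\}$. By \eqref{coef}, $\|P_A\|_{24}\le C\delta^{5/6}$. We expand products using $|u_A|\le\one_A+|P_A|$.

Suppose that $\theta\ge1/\sqrt3$, and expand $\E|u_1u_2u_3u_4|$. The term with no polynomial factor is at most $\beta$. A term with one such factor contains a pair of indicators as above, so it is at most $\beta^{3/4}\|P_A\|_4\le C\beta$. By H\"older's inequality with four $L^4$ norms, each other term is at most $C\delta^{1/2+5/3}\le C\beta$. This gives \eqref{mixed}.

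Suppose that $\theta<1/\sqrt3$. Conditioning on $X_1,X_2,X_3$ gives
\[
|\E u_1u_2u_3u_4|\le\|u_1u_2u_3\|_{4/3}\,\|T_\theta u_A\|_4 .
\]
Since $u_A$ has Hermite rank at least $M$,
\[
\|T_\theta u_A\|_4\le\|T_{\sqrt3\theta}u_A\|_2\le(\sqrt3\theta)^M\delta^{1/2}\le C\theta^M\beta^{1/4}.
\]
In the expansion of $|u_1u_2u_3|$, the product of three indicators has $L^{4/3}$ norm at most $\beta^{3/4}$. A term with factors of both kinds has norm at most $C\|\one_A\|_{3/2}\|P_A\|_{24}\le C\delta^{3/2}$, because $2/3+2/24=3/4$. The product of three polynomials has norm at most $C\delta^{5/2}$. Hence $\|u_1u_2u_3\|_{4/3}\le C\beta^{3/4}$, and \eqref{mixed} follows again.

\emph{Step 4: summation.} We have $\beta\le C(\delta^2+\delta b^{2m})$. Indeed, $\beta\le e^2\delta^2$ if $b\le1/L(\delta)$. If $1/L(\delta)<b\le1/3$, then $\beta\le\delta^{3/2}\le C\delta L(\delta)^{-2m}\le C\delta b^{2m}$. If $b>1/3$, then $\beta\le\delta\le C\delta b^{2m}$. Use this bound when $\theta\le2a'$, and use $\beta\le\delta$ when $\theta\le2b$. In both cases \eqref{geom} and \eqref{mixed} give
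\[
|\E u_1u_2u_3u_4|\le C\delta^2a^m(a')^m+C\delta\,a^mb^{2m}\theta^{2m}.
\]
The right side is defined for every ordered quadruple of indices, so the reordering in Step~2 costs at most a factor $24$ in the sum over $I^4$. After division by $n^4$, the first term sums to at most $C\delta^2\mu_m^2$. In the second, sum over the fourth index and then over the third, each time by \eqref{proj}, and finally over the first two. This gives at most $C\delta D^2\mu_m$.
\end{proof}

The next lemma is a local reduction principle, of the kind introduced by Dehling and Taqqu (1989), for an arbitrary correlation matrix. Global bounds in terms of $\sum_{i,j}|\rho_{ij}|$ are in Hou (2019) and Huo and Shimizu (2023). The proof adapts the chaining with truncation of Ossiander (1987). Here the index $i$ leaves the chain at a level determined by $d_i$.

\begin{lemma}\label{osc}
For $0<\delta\le\min(p,1-p)$,
\[
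\E\,\omega(\delta)\le C\Big(\sqrt{\delta\mu_m}+\delta\sum_{k=1}^{m-1}\sqrt{\mu_kL(\delta)^k}\Big).
\]
\end{lemma}

\begin{proof}
We treat $0\le t\le\delta$, the other side being identical. We have
\[
S(B(t))-t=S(u_{B(t)})+\sum_{k=1}^{M-1}\frac{c_k(B(t))}{k!}S(H_k),\qquad\E S(H_k)^2=k!\,\mu_k .
\]
For $k<m$ apply \eqref{coef}. For $k\ge m$ use $|c_k(B(t))|\le\sqrt{k!\,\delta}$ and $\mu_k\le\mu_m$. It remains to prove that $\E\sup_t|S(u_{B(t)})|\le C\sqrt{\delta\mu_m}$.

For $l\ge0$, put $\delta_l=2^{-l}\delta$, $I_l=\{i:d_i\le\sqrt{\delta_l\mu_m}\}$ and $J_l=I_l\setminus I_{l+1}$. Let $J_{-1}$ be the complement of $I_0$, and let $\delta_{-1}=\delta$. As $d_i\ge1/n$, the sets $I_l$ are eventually empty, so the $J_l$ form a partition. The $d_i$ have average $\mu_m$, so Markov's inequality gives
\[
w_l:=|J_l|/n\le\sqrt{2\mu_m/\delta_l},\qquad l\ge-1 .
\]
The cells of level $l\ge0$ are the $2^l$ sets $B(j\delta_l)\setminus B((j-1)\delta_l)$. Let $\Delta_l(I)$ be the maximum of $|S_I(u_\Gamma)|$ over these cells $\Gamma$. For $I\subset I_l$, Lemma~\ref{four} gives
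\begin{equation}\label{cells}
\E\Delta_l(I)\le C(2^l\delta_l^2\mu_m^2)^{1/4}=C\,2^{-l/4}\sqrt{\delta\mu_m}.
\end{equation}
By \eqref{coef}, every set $A$ with $\gamma(A)\le\delta_l$ satisfies
\[
|S_{J_l}(P_A)|\le\Xi_l:=\delta_lw_l+C\delta_l^{1-1/(2m)}\sum_{k=1}^{M-1}|S_{J_l}(H_k)| .
\]
For $1\le k<M$, H\"older's inequality gives
\[
\E S_{J_l}(H_k)^2\le\frac C{n^2}\sum_{i,j\in J_l}|\rho_{ij}|\le Cw_l^{2-2/m}\mu_m^{1/m}\le C\mu_m\delta_l^{-1+1/m}.
\]
Consequently
\begin{equation}\label{poly}
\E\,\Xi_l\le C\sqrt{\delta_l\mu_m},\qquad l\ge-1 .
\end{equation}

Let $t_l=\delta_l\lfloor t/\delta_l\rfloor$ for $l\ge0$, and $t_{-1}=0$. The map $A\mapsto u_A$ is additive. Telescoping up to level $l$ for the indices in $J_l$ gives
\[
S(u_{B(t)})=\sum_{l\ge0}S_{I_l}(u_{B(t_l)\setminus B(t_{l-1})})+\sum_{l\ge-1}S_{J_l}(u_{B(t)\setminus B(t_l)}).
\]
In the first sum, the $l$th set is empty or is a cell of level $l$, so the $l$th term is bounded by $\Delta_l(I_l)$. In the second sum, for $l\ge0$, the set $A=B(t)\setminus B(t_l)$ lies in a cell $\Gamma$ of level $l$. From $0\le S_{J_l}(A)\le S_{J_l}(\Gamma)$ we get $|S_{J_l}(u_A)|\le\Delta_l(J_l)+2\Xi_l$. The term $l=-1$ is bounded by $S_{J_{-1}}(B(\delta))+\Xi_{-1}$, and $\E S_{J_{-1}}(B(\delta))=\delta w_{-1}\le\sqrt{2\delta\mu_m}$. None of these bounds depends on $t$. Summing \eqref{cells} and \eqref{poly} over $l$ finishes the proof.
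\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Take $(s_n,k)=(r_n,\tau)$ in case $(i)$ and $(s_n,k)=(\sigma_n,m)$ in case $(ii)$. Then $0<s_n\to0$, and $n^{-2}\sum_{i,j}|\rho_{ij}|^k\le Cs_n^2$, by definition or by \eqref{key}. Fix $t\ne0$ and put $\delta_n=|t|s_n$. By Markov's inequality, the proportion of pairs in Lemma~\ref{lln} is at most
\[
Cs_n^2\,(L(\delta_n)/\eps)^k=o(\delta_n).
\]
Lemmas~\ref{lln} and~\ref{inv}$(b)$ give $R_n=o_\PP(s_n)$.

For the fourth moment, let $A=\{g\le\xi\}$ and write $-W=S(P_A-p)+S(u_A)$. The first term is a polynomial of degree less than $M$ with $L^2$ norm at most $\sigma_n$. Its $L^4$ norm is therefore at most $3^{M/2}\sigma_n$. By Lemma~\ref{four} with $D=\mu_m^{1/2}$ and by \eqref{key}, $\E S(u_A)^4\le C\mu_m^2\le C\sigma_n^4$. \qed

\subsection{Proof of Theorem~\ref{rate}}

\noindent\textbf{Part $(i)$.} Fix $K\ge1$ and apply Lemma~\ref{osc} with $\delta=K\sigma_n$. By \eqref{key}, the first term of the bound is $O(\sigma_n^{3/2})$. Since $\mu_k\le\mu_m^{k/m}$ for $k<m$, the term of index $k$ is
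\[
O\Big(\sigma_n\big(\sigma_n^{1/m}L(\sigma_n)^{1/2}\big)^k\Big).
\]
If $c_1\ne0$, then $\mu_1\le\sigma_n^2/c_1^2$, and the term $k=1$ is in fact $O(\sigma_n^2L(\sigma_n)^{1/2})$. In each of the three cases defining $\psi$, it follows that $\E\,\omega(K\sigma_n)\le C_K\psi(\sigma_n)=o(\sigma_n)$. Lemma~\ref{inv}$(a)$ yields
\[
\limsup_n\PP\big(|V-W|>x\,\psi(\sigma_n)\big)\le4/K^2+C_K/x .
\]
Thus $V-W=O_\PP(\psi(\sigma_n))$ and $V=O_\PP(\sigma_n)$. The hypothesis on $F$ gives $Q(p+t)=\xi+t/f+O(|t|^{3/2})$, so the last term of \eqref{split} is $O_\PP(\sigma_n^{3/2})$.

\medskip\noindent\textbf{Part $(ii)$.} Write $h=\one_A-p$ and define
\[
g(y)=\begin{cases}p-\gamma(A\cap[y,\infty))&\text{if }y\in A,\\ p+\gamma(A^c\cap[y,\infty))&\text{if }y\notin A.\end{cases}
\]
Then $g(Z)$ is uniform, the score is $h$ almost everywhere, $U=g$ and $R_n=V-W$.

If $c_1c_2\ne0$, take the $Y_i$ independent. By Kiefer (1967), $n^{3/4}R_n$ converges in law to $(p(1-p))^{1/4}|Z|^{1/2}Z'$, with $Z'$ an independent copy of $Z$. This settles the first case. From now on, let $j=1$ if $c_1=0$, and $j=2$ if $c_1\ne0$ and $c_2=0$.

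\emph{The model.} Choose a probability density on $[-1,1]$ whose moments satisfy $\lambda_j\ne0$, and $\lambda_k=0$ for all odd $k<m$ with $k\ne j$. For $j=2$, the uniform density works. For $j=1$, add to it a small multiple of the component of $x$ orthogonal to $x^3,x^5,\dots,x^{m-1}$ in $L^2[-1,1]$. Call this law $\lambda$. Then $c_k\lambda_k=0$ for $k<m$, and $\lambda_m>0$. Let $(a_i)$ be a sequence in $[-1,1]$ whose empirical measures converge to $\lambda$. For $0<\eps<1/2$ and independent standard Gaussian variables $Z,Z_1,Z_2,\dots$, put
\[
Y_i=\eps a_iZ+(1-\eps^2a_i^2)^{1/2}Z_i,\qquad\Lambda(y)=\int K_{\eps a}(y,Z)\,\lambda(da).
\]
Given $Z$, the $Y_i$ are independent with densities $K_{\eps a_i}(\cdot,Z)$ with respect to $\gamma$. So for fixed $\eps$ and each Borel set $E$, $S(E)\to\int_E\Lambda\,d\gamma$ in $L^2$ as $n\to\infty$. The limit of $G$ is continuous and strictly increasing on $[0,1]$. Hence $(V,W)$ converges in probability to a pair $(V_\eps,W_\eps)$ of variables of the same sign, $\sigma_n\to\|W_\eps\|_2$, and
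\begin{equation}\label{limit}
|W_\eps|-|V_\eps|=\int_{B(V_\eps)}(\Lambda-1)\,d\gamma .
\end{equation}
Moreover,
\begin{equation}\label{Weps}
W_\eps=-\sum_{k\ge m}\frac{c_k\lambda_k}{k!}\eps^kH_k(Z)=-\frac{c_m\lambda_m}{m!}\eps^mH_m(Z)+O_{L^2}(\eps^{m+1}).
\end{equation}

\emph{Choice of $\eps$.} One of $A$ and $A^c$ carries at least half of the mass of $[b,\infty)$ for arbitrarily large $b$. Let $b\to\infty$ along such values, and put $\varsigma=-1$ if this set is $A$ and $\varsigma=1$ if it is $A^c$. By the definition of $g$, up to a null set,
\begin{equation}\label{far}
B(t)\subset[b,\infty)\qquad\text{if }0<\varsigma t<\Pb(b)/2 .
\end{equation}
Define $\eps$ by $\eps^m=\Pb(b)/b$. Then $\eps b\to0$, $\Pb(2b)=O(\eps^{2m})$ and $\psi(\|W_\eps\|_2)\asymp\eps^m(\eps b)^j$.

Fix a nondegenerate compact interval $\mathcal J$ on which $H_j\ne0$ and $-\varsigma c_mH_m>0$. By \eqref{Weps}, for suitable $c,C>0$, the probability of the event
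\[
\Omega_b=\{Z\in\mathcal J,\ c\,\eps^m\le\varsigma W_\eps\le C\eps^m\}
\]
tends to $\gamma(\mathcal J)>0$.

\emph{The lower bound.} For $y\in[b,2b]$ and $z\in\mathcal J$, the function $\theta\mapsto K_\theta(y,z)$ is analytic and uniformly bounded on the complex disc $|\theta|\le1/b$. Cauchy's estimates and \eqref{mehler} give, on $\Omega_b$ and uniformly for $y\in[b,2b]$,
\[
\Lambda(y)-1=\frac{\lambda_j}{j!}\,\eps^jH_j(y)H_j(Z)+O\big((\eps b)^{j+1}\big).
\]
So $\Lambda-1$ has constant sign on $[b,2b]$, and modulus at least $c'(\eps b)^j$ there. Also $\Lambda$ is uniformly bounded on $\Omega_b$, since $K_\theta(y,z)\le(1-\theta^2)^{-1/2}e^{z^2/2}$.

On $\Omega_b$, either $|V_\eps-W_\eps|\ge|W_\eps|/2\ge c\,\eps^m/2$, or $|V_\eps|\asymp\eps^m=o(\Pb(b))$. In the latter case \eqref{limit} and \eqref{far} give
\[
|V_\eps-W_\eps|\ge c'(\eps b)^j|V_\eps|-C'\,\Pb(2b).
\]
In both cases $|V_\eps-W_\eps|\ge c''\psi(\|W_\eps\|_2)$ for large $b$. For each $b$, choose $n=n(b)$ so large that $\PP(|R_n|\ge c''\psi(\sigma_n)/2)\ge\gamma(\mathcal J)/2$, with $n(b)$ strictly increasing. Use independent variables for the other sample sizes. Since $\mu_2\le1/n+\eps^4$, condition \eqref{weak} holds. \qed

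\subsection{Proof of Theorem~\ref{iff}}

Put $v=p(1-p)$.

\medskip\noindent\textbf{Necessity of D.} Independent sequences belong to all three classes, and for them the argument is classical (compare Lahiri, 1992). One has $\sqrt nV\to\mathcal N(0,v)$, while \eqref{B} gives $\sqrt n(\xn-\xi)\to\mathcal N(0,v/f^2)$. The events $\{\xn\le x\}$ and $\{V\le F(x)-p\}$ coincide. Hence $\sqrt n(F(\xi\pm n^{-1/2})-p)\to\pm f$, and D follows because $F$ is monotone. We assume D from now on.

\medskip\noindent\textbf{Sufficiency.} Theorem~\ref{main}$(ii)$ covers every $h$ that is not odd. In the remaining cases the sequence is mixing. Then $\rho_*=\sup_{k\ge1}|\rho(k)|<1$, because $|\rho(k)|=1$ would imply $|\rho(lk)|=1$ for all $l$. We first show that
\begin{equation}\label{low}
\sigma_n^2\ge c/(n\log n),\qquad n\ge2 .
\end{equation}
Take an integer $N\ge1$ with $N=O(\log n)$ and $\rho_*^N\le1/(2n)$. Then $\mu_k\ge1/(2n)$ for $k\ge N$. To bound the Hermite tail of $h$ from below, we use the rotation argument of Kindler, Kirshner and O'Donnell (2018). Let $Z(\theta)=Z\cos\theta+Z'\sin\theta$, with $Z'$ an independent copy of $Z$. Then
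\[
\PP\big(h(Z(0))\ne h(Z(\theta))\big)=2\sum_k\frac{c_k^2}{k!}(1-\cos^k\theta),
\]
which equals $2v$ at $\theta=\pi/2$. Cut $[0,\pi/2]$ into $3N$ arcs of length $\theta=\pi/(6N)$. The union bound gives
\[
\frac v{3N}\le\sum_k\frac{c_k^2}{k!}(1-\cos^k\theta)\le\frac{vN\theta^2}2+\sum_{k\ge N}\frac{c_k^2}{k!}.
\]
The last sum is therefore at least $v/(6N)$, which proves \eqref{low}.

Fix $t\neq0$ and put $\delta_n=|t|\sigma_n$. By \eqref{low}, $\delta_n\ge n^{-2/3}$ for large $n$, so $L(\delta_n)=O(\log n)$. If $\rho(k)=o(1/\log k)$, the pairs counted in Lemma~\ref{lln} eventually satisfy $|i-j|\le n^{1/4}$. Their proportion is $O(n^{-3/4})=o(\delta_n)$, and Lemma~\ref{inv}$(b)$ gives \eqref{B}.

Next, let $\nu_t=\gamma(\,\cdot\mid B(t))$. By D, for small $x$ and up to null sets,
\[
\{|U-p|\le fx/2\}\subset\{|g-\xi|\le x\}\subset\{|U-p|\le2fx\}.
\]
So T is equivalent to $\lim_{b\to\infty}\limsup_{t\to0}\nu_t(|y|>b)=0$. For $y,z\in[-b,b]$ and $|\theta|\le\rho_*$, one has $|K_\theta(y,z)-1|\le C_b|\theta|$. Therefore every mixing sequence satisfies
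\begin{equation}\label{compact}
\Var S(A)\le\delta/n+C_b\,\delta^2\mu_2^{1/2}\qquad\text{if }A\subset[-b,b],\ \gamma(A)\le\delta .
\end{equation}
Suppose that T holds. Apply \eqref{compact} to $B(t\sigma_n)\cap[-b,b]$, noting that $n\delta_n\to\infty$. Bound the contribution of the rest of $B(t\sigma_n)$ in $L^1$, and let $b\to\infty$. This gives $S(B(t\sigma_n))/\sigma_n\to|t|$ in probability, and \eqref{B} follows from Lemma~\ref{inv}$(b)$.

\medskip\noindent\textbf{Necessity in $(i)$.} Let $h$ be odd. Take odd integers $q_1<q_2<\cdots$, each dividing the next, and independent fair $\{0,1\}$-valued variables $\zeta_k$. Put
\[
\Theta=\frac12+\sum_k\frac{\zeta_k}{q_k},\qquad\rho(l)=\E\cos(2\pi l\Theta).
\]
The law of $\Theta$ has no atom, so $\rho$ defines an ergodic Gaussian sequence. Since $q_k\Theta$ is within $2q_k/q_{k+1}$ of $\frac12+\ZZ$, a large $q_{k+1}$ makes $\rho(q_k)$ as close to $-1$ as we wish, whatever the later choices. For $n=2q_k$, pairing $i$ with $i+q_k$ gives
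\[
\sigma_n^2\le\frac14\E\big(h(Y_1)+h(Y_{1+q_k})\big)^2=\frac12\sum_{l\text{ odd}}\frac{c_l^2}{l!}\big(1+\rho(q_k)^l\big).
\]
We can thus choose the $q_k$ recursively so that $\sigma_n\le n^{-2}$ for all these $n$. As $p+V$ is one of the $U(Y_i)$, we have $\PP(|V|\le n^{-3/2})\le2n^{-1/2}$. So $|\xn-\xi|\ge n^{-3/2}/(2f)$ with probability tending to one, whereas $W=O_\PP(n^{-2})$. Hence \eqref{B} fails.

\medskip\noindent\textbf{Alternating sequences.} The last two assertions use a common construction. Let $h$ be odd. Let $\varrho$ be convex and nonincreasing on $\{0,1,\dots\}$, with $\varrho(0)=1/2$ and $\varrho(k)\to0$. By P\'olya's criterion, it is the covariance of a stationary Gaussian sequence $X$. With standard Gaussian variables $Z_i$, independent of each other and of $X$, put
\[
Y_i=(-1)^iX_i+Z_i/\sqrt2 .
\]
This sequence is mixing, with $\rho(k)=(-1)^k\varrho(k)$ for $k\ge1$. We need three facts.

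First, $\varphi(x)=\sum_lc_l^2x^l/l!$ is odd and increasing, so
\[
n\sigma_n^2=\frac14+2\sum_{k=1}^{n-1}(-1)^k\Big(1-\frac kn\Big)\varphi(\varrho(k))\le\frac14 .
\]
Given $X$, the variable $\sqrt nW$ is a sum of independent terms bounded by $n^{-1/2}$. By Chebyshev's inequality, its conditional mean lies in $[-1,1]$ with probability at least $3/4$. By the ergodic theorem for $((-1)^iX_i)$, its conditional variance tends to a constant $s^2>0$ that depends only on $h$. The Berry--Esseen inequality gives, for every nondegenerate interval $\mathcal J$,
\begin{equation}\label{spread}
\liminf_n\PP(\sqrt nW\in\mathcal J)\ge\tfrac34\inf_{|x|\le1}\PP(x+sZ\in\mathcal J)>0 .
\end{equation}
This lower bound does not depend on $\varrho$.

Second, let $\eps^2=\varrho(n)$. By P\'olya's criterion, $(\varrho-\eps^2)_+$ is a covariance. As in Mittal and Ylvisaker (1975), we may therefore write $X_i=\eps Z+X_i'$ for $1\le i\le n$, with $X'$ independent of $Z$. Given $Z$, the variable $Y_i$ has density $K_{\pm\eps}(y,Z)$ with respect to $\gamma$. This density is at most $\sqrt2\,e^{-\eps^2b^2/4}$ when $|y|\ge b$ and $|Z|\le\eps b/4$. By Markov's inequality, if $A\subset\{|y|\ge b\}$, $\gamma(A)\le\delta$ and $\eta>0$, then
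\begin{equation}\label{escape}
\PP(S(A)>\eta\delta)\le2\Pb(\eps b/4)+\sqrt2\,\eta^{-1}e^{-\eps^2b^2/4}.
\end{equation}

Third, fix $\eta\in(0,1/4]$, let $t\to0$ and take $n=\lceil t^{-2}\rceil$. Consider the event
\begin{equation}\label{bad}
1-2\eta\le W/t\le1-\eta,\qquad S(B(t))\le(1-3\eta)|t| .
\end{equation}
On this event, \eqref{G} gives $V/t\ge1$, for either sign of $t$. By D and the monotonicity of $Q$, it follows that $|R_n|\ge\eta|t|/(2f)\ge\eta\sigma_n/f$ for small $t$. So \eqref{B} fails if the probability of \eqref{bad} stays away from zero along some sequence $t\to0$.

\medskip\noindent\textbf{Necessity in $(ii)$.} Suppose that $h$ is odd and T fails. There are $t_k\to0$, all of one sign, such that $\nu_{t_k}$ converges vaguely to a measure $\nu$ of mass $1-4\eta$, with $\eta>0$. Choose $b_k\to\infty$ so slowly that $\nu_{t_k}([-b_k,b_k])\to1-4\eta$, and pass to a subsequence with $b_k\ge2^k$. Put $n_k=\lceil t_k^{-2}\rceil$ and
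\[
\varrho(l)=\sum_{k\ge1}2^{-k-1}\Big(1-\frac l{2n_k}\Big)_+ .
\]
Then $\varrho(n_k)b_k^2\ge2^{k-2}\to\infty$. Along $n=n_k$, \eqref{escape} shows that $S(B(t_k)\setminus[-b_k,b_k])=o_\PP(|t_k|)$.

For fixed $b$ with $\nu(\{-b,b\})=0$, \eqref{compact} gives $S(B(t_k)\cap[-b,b])/|t_k|\to\nu([-b,b])$ in probability. The contribution of $\{b<|y|\le b_k\}$ to $S(B(t_k))/|t_k|$ has mean tending to $\nu(|y|>b)$, which is small for large $b$. Hence $S(B(t_k))/|t_k|\to1-4\eta$ in probability. By \eqref{spread}, the probability of \eqref{bad} stays away from zero, and \eqref{B} fails.

\medskip\noindent\textbf{Sharpness of $(iii)$.} Take $g(y)=\sgn(y)\Pb(|y|)$ and $p=1/2$. Then $g(Z)$ is uniform on $(-1/2,1/2)$, D holds with $f=1$, and $h$ is odd. For $\kappa>0$, let $\varrho(k)=\kappa/\log(k+e^{2\kappa})$. With $t=n^{-1/2}$ we have $B(t)=[b,\infty)$, where $b^2\sim\log n$. Thus $\varrho(n)b^2\to\kappa$. Take $\eta=1/4$. For $\kappa$ large, the limit of the bound \eqref{escape} is smaller than the lower bound \eqref{spread} for $\mathcal J=[1/2,3/4]$. The probability of \eqref{bad} then stays away from zero. So \eqref{B} fails, although $\rho(k)=O(1/\log k)$. \qed

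\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.} 110, 1217--1228.
\item Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37, 577--580.
\item Bardet, J.-M. and Surgailis, D. (2013). Moment bounds and central limit theorems for Gaussian subordinated arrays. \emph{J. Multivariate Anal.} 114, 457--473.
\item Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.
\item Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 425--441.
\item Coeurjolly, J.-F. (2007). Bahadur representation of sample quantiles for functional of Gaussian dependent sequences under a minimal assumption. arXiv:math/0702440.
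\item Coeurjolly, J.-F. (2008). Hurst exponent estimation of locally self-similar Gaussian processes using sample quantiles. \emph{Ann. Statist.} 36, 1404--1434.
\item Cs\"org\H{o}, M., Szyszkowicz, B. and Wang, L. (2006). Strong invariance principles for sequential Bahadur--Kiefer and Vervaat error processes of long-range dependent sequences. \emph{Ann. Statist.} 34, 1013--1044.
\item Cs\"org\H{o}, S. and Mielniczuk, J. (1996). The empirical process of a short-range dependent stationary sequence under Gaussian subordination. \emph{Probab. Theory Related Fields} 104, 15--25.
\item Dehling, H. and Taqqu, M. S. (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. \emph{Ann. Statist.} 17, 1767--1783.
\item Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. \emph{Bernoulli} 22, 302--324.
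\item Dobrushin, R. L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50, 27--52.
\item Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.} 42, 1957--1961.
\item Hou, J. (2019). Empirical process of multivariate Gaussian under general dependence. arXiv:1910.09319.
\item Huo, W. and Shimizu, Y. (2023). A tail estimate for empirical processes of multivariate Gaussian under general dependence. arXiv:2303.11635.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} 38, 1323--1342.
\item Kindler, G., Kirshner, N. and O'Donnell, R. (2018). Gaussian noise sensitivity and Fourier tails. \emph{Israel J. Math.} 225, 71--109.
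\item Lahiri, S. N. (1992). On the Bahadur--Ghosh--Kiefer representation of sample quantiles. \emph{Statist. Probab. Lett.} 15, 163--168.
\item Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.
\item Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15, 897--919.
\item Sen, P. K. (1972). On the Bahadur representation of sample quantiles for sequences of $\phi$-mixing random variables. \emph{J. Multivariate Anal.} 2, 77--95.
\item Sharipov, O. Sh. and Wendler, M. (2012). Normal limits, nonnormal limits, and the bootstrap for quantiles of dependent data. arXiv:1204.5633.
\item Taqqu, M. S. (1977). Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. \emph{Z. Wahrsch. Verw. Gebiete} 40, 203--238.
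\item Taqqu, M. S. (1979). Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete} 50, 53--83.
\item Wu, W. B. (2005). On the Bahadur representation of sample quantiles for dependent sequences. \emph{Ann. Statist.} 33, 1934--1963.
\item Yoshihara, K. (1995). The Bahadur representation of sample quantiles for sequences of strongly mixing random variables. \emph{Statist. Probab. Lett.} 24, 299--304.
\end{list}}

\end{document}
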